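\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Bs}{\mathsf B}
\newcommand{\Hs}{\mathsf H}
\newcommand{\Ks}{\mathsf K}
\newcommand{\Ms}{\mathsf M}
\newcommand{\Ns}{\mathsf N}
\newcommand{\Rs}{\mathsf R}
\newcommand{\rs}{\mathsf r}
\newcommand{\ks}{\mathsf k}
\newcommand{\ns}{\mathsf n}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\dv}{\mathbf d}

\begin{document}
\title{How Much Memory Can Relay Coordination Save in Combination Networks with Minimal User Download?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $(\Hs,\rs,\Ms,\Ns)$ combination network when each user downloads only as many bits as it lacks. We ask how far coordination among the relays can lower the memory needed for a coded caching gain $g$. The saving is measured by the factor by which $(\Ns-\Ms)/\Ms$ exceeds its value in the uncoordinated scheme. We prove that this factor is at most $\rs$ if there are at least as many files as users per relay and the placement either is linear or codes each file separately, possibly nonlinearly. Under the same assumptions we obtain the exact memory-load tradeoff for $\rs=2$. For fixed $\rs$ and $g=o(\Hs)$, a new placement attains the factor $\rs$ as $\Hs\to\infty$, whereas the coordinated placement of Wan, Tuninetti, Ji and Piantanida attains only $1+O(1/\Hs)$ once $g\geq3$. With no restriction on the placement, we also find the exact memory needed for $g=2$ (with at least as many files as users) and for the largest possible gain (with at least two files).
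\end{abstract}

\section{Introduction}
A cache lets a user fetch data while the network is idle, so that less has to be sent when it is busy. In the \emph{placement phase} the caches are filled before the requests are known. In the \emph{delivery phase} every user asks for one file, and the server must satisfy any combination of requests.

Maddah-Ali and Niesen (MAN)~\cite{man} considered $\Ks$ users who share one link to a server with $\Ns$ files and who each store $\Ms$ files. They showed that one transmission can serve $1+\Ks\Ms/\Ns$ users. For $\Ns\geq\Ks$ their scheme is optimal under uncoded placement~\cite{wtp}, and it is within a factor of about two of the optimum in general~\cite{yma}.

\paragraph*{\textbf{Combination networks}}
In a combination network~\cite{ji} the server feeds $\Hs$ relays without caches, and there is one user for each set of $\rs$ relays. The cut around a user shows that the relay-to-user load is at least $(1-\Ms/\Ns)/\rs$. We say that a scheme has \emph{minimal download} if it meets this bound.

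\paragraph*{\textbf{Past work for combination networks with uncoded placement}}
Delivery schemes for the MAN placement appear in~\cite{ji,wan17}, and~\cite{wan17} also gives outer bounds for uncoded placement. When $\rs$ divides $\Hs$, the network can be run as $\Hs$ separate shared links~\cite{tang}. The max-link load $(1-\Ms/\Ns)/\rs$ was shown in~\cite{yan,asym} to be achievable for $\Ms/\Ns\geq1-\rs/\binom{\Hs}{\rs-1}$. Those papers do not decide whether a smaller cache would do.

\paragraph*{\textbf{Past work for combination networks with coded placement}}
Zewail and Yener~\cite{zy} removed the divisibility condition of~\cite{tang} by precoding each file with an MDS code. Their relays work without coordination. Wan \emph{et al.} then gave two asymmetric coded placements in which one cached symbol is useful at several relays. The one in~\cite{asym} is suited to large gains, and the coordinated placement in~\cite{coord} to small gains. All three schemes have minimal download and code each file separately. The outer bounds for uncoded placement do not apply to them, and these works give no limit on what coordination can save beyond the cut-set bound.

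\paragraph*{\textbf{Contributions}}
We ask for the largest saving that coordination can bring at minimal download, and prove the following.
\begin{itemize}
\item For linear or file-by-file placement, arbitrary delivery and $\Ns\geq\binom{\Hs-1}{\rs-1}$, the saving is at most a factor $\rs$. For $\rs=2$ the outer bound is tight at every memory size.
\item For fixed $\rs$ and gain $g=o(\Hs)$, a new placement asymptotically saves the full factor $\rs$. For $g\geq3$ it thus needs asymptotically $\rs$ times less memory than~\cite{zy} and~\cite{coord}.
\item For arbitrary placement and $\Ns\geq\binom{\Hs}{\rs}$, the scheme in~\cite{coord} is exactly optimal at $g=2$.
\item For $\Ns\geq2$, the memory threshold of~\cite{yan,asym} is necessary. This result holds for all schemes.
\end{itemize}
Our scheme keeps the MDS precoding of~\cite{zy,asym,coord}. Our main outer bound borrows from exact-repair regenerating codes with $k=d=n-1$. Its iterative form follows the converses for linear codes in~\cite{pk,emt,duursma}. The use of conditional resampling to reach nonlinear codes in that problem is due to Tian~\cite{tian}. We prove the version needed here in full.

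\paragraph*{\textbf{Paper Organization}}
Section~\ref{sec:model} describes the model and the known schemes. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:end} lists what remains open.

\section{System Model and Related Results}\label{sec:model}

\subsection{Notation}
We write $[a:b]:=\{a,\ldots,b\}$, $[n]:=[1:n]$ and $\mu:=\Ms/\Ns$, and assume $2\leq\rs<\Hs$. Any $x$ relays have
\begin{align*}
\Ks_x:=\binom{\Hs-x}{\rs-x},\qquad x\in[0:\rs],
\end{align*}
users in common, and $\Ks:=\Ks_0$. The users of relay $h$ form the set $\Uc_h$, and the relays of user $k$ form the set $\Hc_k$. As in~\cite{coord}, $\Zc_t$ is the collection of $t$-sets of users that have a common relay.

\subsection{System Model}
The files $F_1,\ldots,F_\Ns$ are independent and consist of $\Bs$ uniform bits each. We write $F_{-i}$ for all files except $F_i$, and we measure entropy in units of $\Bs$ bits. The cache $Z_k$ of user $k$ is a function of the files. For a demand vector $\dv\in[\Ns]^\Ks$, known to all nodes, the server sends relay $h$ a function $X_h$ of the files. The relay sends each $k\in\Uc_h$ a function $X_{h\to k}$ of $X_h$. User $k$ decodes $F_{d_k}$ from $Z_k$ and $Y_k:=(X_{h\to k}:h\in\Hc_k)$.

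The triple $(\Ms,\Rs_1,\Rs_2)$ is achievable if there are schemes with $\Bs\to\infty$ such that, for every $\dv$, the error probability vanishes and each $Z_k$, $X_h$ and $X_{h\to k}$ has at most $\Ms\Bs$, $\Rs_1\Bs$ and $\Rs_2\Bs$ bits respectively, up to $o(\Bs)$. The optimal max-link load $\Rs^\star$ is the least achievable $\max\{\Rs_1,\Rs_2\}$. \emph{Minimal download} and \emph{coded caching gain} $g$ mean, respectively,
\begin{align}
\Rs_2=\frac{1-\mu}{\rs},\qquad
\Rs_1=\frac{\Ks(1-\mu)}{\Hs g}=\frac{\Ks_1(1-\mu)}{\rs g}.
\label{eq:loads}
\end{align}

A placement is \emph{file-wise} if $Z_k=(C_{k,1},\ldots,C_{k,\Ns})$, where $C_{k,i}$ is an arbitrary function of $F_i$. It is \emph{linear} if each $Z_k$ is a linear function of the whole library, in which case it may mix files. We call a placement \emph{standard} if it is file-wise or linear. We never assume that the delivery is linear.

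\subsection{Caching Schemes in~\cite{zy,asym,coord}}
Fix $g\in[2:\Ks_1]$. In each of these schemes a user caches $\ks_1$ MDS-coded symbols of every file and receives $\ks_2$ more of the file it wants, so that $(\Ns-\Ms)/\Ms=\ks_2/\ks_1$. The uncoordinated scheme~\cite{zy} has $\mu=(g-1)/\Ks_1$. We therefore define the \emph{coordination gain} of a scheme satisfying~\eqref{eq:loads} as
\begin{align}
\Gamma:=\frac{\Ns-\Ms}{\Ms}\cdot\frac{g-1}{\Ks_1-g+1},
\label{eq:Gamma}
\end{align}
which equals $1$ for~\cite{zy}. The memory of~\cite{zy} divided by $\Ms$ is $\Gamma-(\Gamma-1)(g-1)/\Ks_1$. Thus, for $g=o(\Ks_1)$, $\Gamma$ is asymptotically the factor of memory saved. Let $\Gamma^\star(g)$ be the supremum of $\Gamma$ over minimal-download schemes with standard placement.

In these terms, \cite[Theorem~1]{coord} and~\cite[Theorem~1]{asym} achieve
\begin{align}
\Gamma_{\text{\cite{coord}}}(g)&=\frac{g\,|\Zc_g|}{(\Ks_1-g+1)\,|\Zc_{g-1}|},
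\label{eq:coord}\\
\Gamma_{\text{\cite{asym}}}(g)&=\rs\binom{\Ks_1-1}{q}\Big/\binom{\binom{\Hs}{\rs-1}-\rs}{q},
\label{eq:asym}
\end{align}
where $q:=\Ks_1-g+1$.

\paragraph*{Limitation}
In~\cite{coord} a symbol is cached by a set in $\Zc_{g-1}$ and is useful at the relays common to that set. For $g=2$ these are all $\rs$ relays of the one user who stores it. For $g\geq3$ and large $\Hs$, most sets in $\Zc_{g-1}$ have a single common relay, and little is gained. We shall store each symbol at more users, chosen so that it is useful at every relay of every one of them.

\section{Main Results}\label{sec:main}

\subsection{A Placement Based on Configurations}
A \emph{$(v,\rs,t)$ configuration} is a family of $\rs$-subsets of $[v]$, called blocks, such that every point lies in exactly $t$ blocks and any two blocks share at most one point.

\begin{thm}\label{thm:scheme}
Let $g\geq2$. If a $(v,\rs,g-1)$ configuration exists with $v\leq\Hs-\rs+1$, then coded caching gain $g$ is achievable with minimal download, file-wise linear placement and
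\begin{align}
\Ms=\Ns\,\frac{g-1}{g-1+\rs\binom{\Hs-v}{\rs-1}},
\quad\text{i.e.,}\quad
\Gamma=\frac{\rs\binom{\Hs-v}{\rs-1}}{\Ks_1-g+1}.
\label{eq:scheme}
\end{align}
A $(v,\rs,g-1)$ configuration exists for $v=\rs((\rs-1)(g-2)+1)$, and also for $v=g$ when $\rs=2$.
\end{thm}

\begin{IEEEproof}
For $\rs=2$ take the edges of the complete graph on $g$ points. In general let $m=(\rs-1)(g-2)+1$, take the points $[\rs]\times\mathbb Z_m$, and take the blocks
\begin{align*}
\{(j,a+jb):j\in[\rs]\},\qquad a\in\mathbb Z_m,\ b\in[0:g-2].
\end{align*}
Each point lies in one block for each $b$. If two blocks share points with first coordinates $j\neq j'$, then $m$ divides $(j-j')(b-b')$. This number is smaller than $m$ in absolute value, so $b=b'$ and then $a=a'$. We now turn to the scheme.

\paragraph*{Placement}
Let $\ns$ be the number of injections $\pi:[v]\to[\Hs]$. Let $\Wc_\pi$ be the set of users whose relay set is the image of a block under $\pi$. Put
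\begin{align*}
\ks_1=\frac{\ns}{\Ks}\cdot\frac{v(g-1)}{\rs},\qquad
\ks_2=\frac{\ns}{\Ks}\cdot v\binom{\Hs-v}{\rs-1}.
\end{align*}
By symmetry and double counting, each user $k$ lies in $\Wc_\pi$ for $\ks_1$ injections, and has $|\Hc_k\cap\pi([v])|=1$ for $\ks_2>0$ injections. These two sets of injections are disjoint because $\rs\geq2$. Encode each $F_i$ with an $(\ns,\ks_1+\ks_2)$ MDS code into symbols $f_{i,\pi}$, and store $f_{i,\pi}$ at the users in $\Wc_\pi$.

\paragraph*{Delivery}
A \emph{star at $h$} is a set $\Jc\subseteq\Uc_h$ of $g$ users, no two of whom share a relay other than $h$. For $k\in\Jc$, let $\Pi(h,\Jc,k)$ be the set of injections with
\begin{align*}
\Hc_k\cap\pi([v])=\{h\},\qquad \Wc_\pi\cap\Uc_h=\Jc\setminus\{k\}.
\end{align*}
If $\Hc_k\cap\pi([v])=\{h\}$, then $k$ and the $g-1$ users in $\Wc_\pi\cap\Uc_h$ form a star at $h$. Hence, for fixed $k$, the sets $\Pi(h,\Jc,k)$ partition the $\ks_2$ injections counted above.

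The permutations of $[\Hs]$ act transitively on the triples $(h,\Jc,k)$, so all these sets have the same size $\lambda$. List the elements of $\Pi(h,\Jc,k)$ as $\pi(h,\Jc,k,\ell)$, $\ell\in[\lambda]$. For every star $\Jc$ at $h$ and every $\ell\in[\lambda]$, the server sends
\begin{align*}
\bigoplus_{k\in\Jc}f_{d_k,\pi(h,\Jc,k,\ell)}
\end{align*}
to relay $h$, which passes it to the users in $\Jc$. Each of them has cached every term except its own. A user thus obtains $\ks_1+\ks_2$ distinct symbols of its file and decodes it.

\paragraph*{Performance}
We have $\mu=\ks_1/(\ks_1+\ks_2)$, which is~\eqref{eq:scheme}. By symmetry, a user receives $\ks_2/\rs$ messages from each of its relays, and a relay receives $\Ks\ks_2/(\Hs g)$ messages. Each message has $\Bs/(\ks_1+\ks_2)$ bits, so~\eqref{eq:loads} holds.
\end{IEEEproof}

\subsection{An Outer Bound for Coded Placement}

\begin{thm}\label{thm:outer}
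Let $\Ns\geq\Ks_1$, $x\in[\rs]$ and $\varphi_x:=\mu+x(1-\mu)/\rs$. Every minimal-download scheme with standard placement satisfies, for all $j\in[\Ks_x]$,
\begin{align}
\binom{j+1}{2}x\Rs_1+\binom{\Ks_x+1}{2}\mu
\geq\varphi_x\sum_{c=1}^{j}(\Ks_x+1-c).
\label{eq:outer}
\end{align}
Consequently, with $\theta_x:=\Ks_1/\Ks_x$, every $g\in[2:\Ks_1]$ with $g>\theta_x$ has
\begin{align}
\Gamma^\star(g)\leq\frac{\rs}{x}\cdot\frac{g-1}{g-\theta_x}\cdot
\frac{\Ks_1-g+\theta_x}{\Ks_1-g+1}.
\label{eq:outerG}
\end{align}
In particular, $x=1$ gives $\Gamma^\star(g)\leq\rs$ for all $g\in[2:\Ks_1]$.
\end{thm}

The proof uses two lemmas. The first concerns a shared link on which each user learns only part of its file.

\begin{lem}\label{lem:link}
Let $n\leq\Ns$. For $k\in[n]$ let $C_k=(C_{k,i}:i\in[\Ns])$, where $C_{k,i}$ is a function of $F_i$ and $H(C_k)\leq\Ns\mu$. Suppose that for every $\dv\in[\Ns]^n$ with distinct entries there is a function $X_\dv$ of the files with
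\begin{align*}
H(X_\dv)\leq R,\qquad H(F_{d_k}|X_\dv,C_k)\leq1-\varphi\quad\forall k\in[n].
\end{align*}
Then, for every $j\in[n]$,
\begin{align}
\binom{j+1}{2}R+\binom{n+1}{2}\mu\geq\varphi\sum_{c=1}^{j}(n+1-c).
\label{eq:link}
\end{align}
\end{lem}

\begin{IEEEproof}
An \emph{observation} $Q$ is a list of $\Ns$ channels with finite output alphabets, the $i$-th of which has input $F_i$ and output $Q_i$. Define
\begin{align*}
\alpha(Q)&:=\frac1\Ns\sum_{i}H(F_i|Q_i),\\
\beta_k(Q)&:=\frac1\Ns\sum_{i}H(C_{k,i}|Q_i).
\end{align*}

\paragraph*{One round}
Given $c\in[n]$ and observations $Q^c,\ldots,Q^n$, we construct observations $P^c,\ldots,P^n$ such that
\begin{align}
\sum_{l=c}^n\alpha(P^l)&\geq\sum_{l=c}^n\alpha(Q^l)-R,
\label{eq:round1}\\
\alpha(P^k)+\sum_{l=c}^{k-1}\beta_k(P^l)&\leq1-\varphi+\sum_{l=c}^{k}\beta_k(Q^l)
\label{eq:round2}
\end{align}
for all $k\in[c:n]$.

Draw $\dv$ uniformly among the vectors with distinct entries, independently of the files. For $l\in[c:n]$ put $W_l=F_{d_l}$ and $S_{k,l}=C_{k,d_l}$. Pass $W_l$ through the $d_l$-th channel of $Q^l$, with independent noise for each $l$. Let $U$ consist of $\dv$, these channel outputs, and all files other than $W_c,\ldots,W_n$. The $W_l$ are independent given $U$. Since each $d_l$ is uniform on $[\Ns]$,
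\begin{align*}
H(W_l|U)=\alpha(Q^l),\qquad H(S_{k,l}|U)=\beta_k(Q^l).
\end{align*}

Let $T_l:=(U,X_\dv,W_{l+1},\ldots,W_n)$. Define the $i$-th channel of $P^l$ to be the conditional law of $T_l$ given $W_l$ on the event $d_l=i$. As $T_l$ contains $d_l$,
\begin{align*}
\alpha(P^l)=H(W_l|T_l),\qquad \beta_k(P^l)=H(S_{k,l}|T_l).
\end{align*}
By the chain rule, the left side of~\eqref{eq:round1} equals $H(W_c,\ldots,W_n|U,X_\dv)$. Since $H(X_\dv|U)\leq R$, this proves~\eqref{eq:round1}.

For~\eqref{eq:round2}, let $S=(S_{k,c},\ldots,S_{k,k})$. The pair $(S,T_k)$ determines $\dv$, $X_\dv$ and all of $C_k$. Hence
\begin{align*}
H(W_k,S|T_k)&=H(S|T_k)+H(W_k|S,T_k)\\
&\leq\sum_{l=c}^{k}\beta_k(Q^l)+1-\varphi.
\end{align*}
Now expand the same entropy in the order $W_k,S_{k,k-1},\ldots,S_{k,c}$. For $l<k$, the variable $T_l$ determines $T_k$, $W_k$ and $S_{k,l+1},\ldots,S_{k,k}$. Therefore
\begin{align*}
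H(W_k,S|T_k)\geq H(W_k|T_k)+\sum_{l=c}^{k-1}H(S_{k,l}|T_l),
\end{align*}
which proves~\eqref{eq:round2}.

\paragraph*{Iteration}
Start round $c=1$ with channels whose outputs are constant. After round $c$, discard $P^n$ and start round $c+1$, with fresh randomness, from
\begin{align*}
Q^{l+1}:=P^l,\qquad l\in[c:n-1].
\end{align*}
With the observations of round $c$, define
\begin{align*}
a_c:=\sum_{l=c}^n\alpha(P^l),\qquad
b_c:=\sum_{c\leq l\leq k\leq n}\beta_k(Q^l),
\end{align*}
and set $b_{n+1}:=0$. The files are independent, so $\sum_iH(C_{k,i})=H(C_k)$ and $b_1\leq\binom{n+1}{2}\mu$.

By~\eqref{eq:round1} and $\alpha(P^n)\leq1$, we have $a_1\geq n-R$ and $a_{c+1}\geq a_c-1-R$. Thus $a_c\geq n+1-c-cR$. Because of the shift in the index, $b_{c+1}$ equals the sum $\sum_{c\leq l<k\leq n}\beta_k(P^l)$ of round $c$. Summing~\eqref{eq:round2} over $k\in[c:n]$ therefore gives
\begin{align*}
b_c-b_{c+1}&\geq a_c-(n+1-c)(1-\varphi)\\
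&\geq(n+1-c)\varphi-cR.
\end{align*}
Summing over $c\in[j]$ and using $b_{j+1}\geq0$ yields~\eqref{eq:link}.
\end{IEEEproof}

For $\varphi>0$ and $t:=n\mu/\varphi$, inequality~\eqref{eq:link} reads
\begin{align}
R+\varphi\geq(n+1)\,\varphi\,\frac{2j-t}{j(j+1)}.
\label{eq:chord}
\end{align}
Note that $(2j-t)(t+1)-j(j+1)=(j-t)(t-j+1)$. If $t\in[0,n]$, choosing $j$ with $j-1\leq t\leq j$ gives
\begin{align}
R\geq\varphi\,\frac{n-t}{t+1}.
\label{eq:curve}
\end{align}
Moreover, \eqref{eq:chord} and~\eqref{eq:curve} coincide at $t=j-1$ and at $t=j$. The case $\varphi=1$ thus shows that, for $\Ns\geq n$, no file-wise placement beats MAN on a shared link.

The second lemma records what minimal download forces. From here on we omit terms that vanish as $\Bs\to\infty$, and ``determined by'' means that the conditional entropy vanishes. Each argument adds up a number of such terms that does not depend on $\Bs$.

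\begin{lem}\label{lem:rigid}
Consider a minimal-download scheme with arbitrary placement. For every user $k$, file $i$, relay $h\in\Hc_k$ and demand vector with $d_k=i$,
\begin{align}
I(F_i;Z_k)&=\mu, & H(Z_k|F_{-i})&\leq\mu,
\label{eq:rigid1}\\
H(X_{h\to k})&=\frac{1-\mu}{\rs}, & H(Y_k|Z_k,F_i)&=0.
\label{eq:rigid2}
\end{align}
\end{lem}

\begin{IEEEproof}
By Fano's inequality,
\begin{align}
H(F_i|Z_k)=I(F_i;Y_k|Z_k)\leq H(Y_k)\leq1-\mu,
\label{eq:fano}
\end{align}
so $I(F_i;Z_k)\geq\mu$ for every $i$. Independence of the files gives $\sum_iI(F_i;Z_k)\leq H(Z_k)\leq\Ns\mu$. Hence $I(F_i;Z_k)=\mu$, and equality holds throughout~\eqref{eq:fano}. Each of the $\rs$ components of $Y_k$ has entropy at most $(1-\mu)/\rs$, so~\eqref{eq:rigid2} follows. Finally,
$H(Z_k|F_{-i})=H(Z_k)-I(F_{-i};Z_k)\leq\Ns\mu-(\Ns-1)\mu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:outer}]
If the placement is file-wise, put $C_k=Z_k$. If it is linear, let $C_{k,i}$ consist of the linear forms in the span of $Z_k$ that involve only $F_i$. Then $H(C_{k,i})=I(F_i;Z_k)=\mu$ by~\eqref{eq:rigid1}, so $H(Z_k|C_k)=H(Z_k)-\Ns\mu=0$. In both cases $C_k$ determines $Z_k$ and $H(C_k)\leq\Ns\mu$.

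Consider the $n=\Ks_x$ users connected to all of the relays $1,\ldots,x$, and fix the demands of the other users. Let $X_\dv=(X_1,\ldots,X_x)$. Each of the $n$ users has $\rs-x$ further links, so
\begin{align*}
H(F_{d_k}|X_\dv,C_k)\leq(\rs-x)\Rs_2=1-\varphi_x.
\end{align*}
Lemma~\ref{lem:link} with $R=x\Rs_1$ gives~\eqref{eq:outer}.

For~\eqref{eq:outerG} we may assume $\mu<1$. Let $t=\Ks_x\mu/\varphi_x\in[0,\Ks_x]$. Then~\eqref{eq:curve} becomes
\begin{align*}
\Rs_1\geq\frac{\Ks_x(1-\mu)}{\rs(t+1)}.
\end{align*}
By~\eqref{eq:loads}, $t+1\geq g/\theta_x$, that is, $\mu/\varphi_x\geq(g-\theta_x)/\Ks_1$. Hence
\begin{align*}
\frac x\rs\cdot\frac{1-\mu}{\mu}=\frac{\varphi_x}{\mu}-1
\leq\frac{\Ks_1-g+\theta_x}{g-\theta_x},
\end{align*}
and~\eqref{eq:outerG} follows from~\eqref{eq:Gamma}.
\end{IEEEproof}

\subsection{The Extreme Gains under Arbitrary Placement}

\begin{thm}\label{thm:ends}
The following hold with no restriction on the placement.

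(a) If $\Ns\geq\Ks$, every minimal-download scheme satisfies
\begin{align}
\Hs\Rs_1\geq\Ks(1-\mu)-|\Zc_2|\,\mu.
\label{eq:first}
\end{align}
The least memory for gain $g=2$ at minimal download is $\Ns/\big(\Ks-\binom{\Hs-\rs}{\rs}\big)$, and it is attained by~\cite{coord}.

(b) If $\Ns\geq2$, then $\Rs^\star=(1-\mu)/\rs$ if and only if
\begin{align}
\mu\geq1-\rs\Big/\binom{\Hs}{\rs-1}.
\label{eq:threshold}
\end{align}
\end{thm}

\begin{IEEEproof}
(a) Let $d_k=k$ for all $k$. Let $\mathcal P_k$ be the set of users $k'<k$ that share a relay with $k$, and put
\begin{align*}
V_k:=\big(F_{-k},Z_k,(Z_{k'}:k'\in\mathcal P_k)\big).
\end{align*}
If $k'<k$ both lie in $\Uc_h$, then $V_k$ determines $X_{h\to k'}$ by~\eqref{eq:rigid2}. The chain rule gives
\begin{align*}
\Rs_1\geq H(X_h)\geq\sum_{k\in\Uc_h}H(X_{h\to k}|V_k).
\end{align*}
Sum over $h$, and then use Fano's inequality and~\eqref{eq:rigid1}:
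\begin{align*}
\Hs\Rs_1&\geq\sum_kH(Y_k|V_k)\geq\sum_kH(F_k|V_k)\\
&\geq\sum_k\big(1-(1+|\mathcal P_k|)\mu\big).
\end{align*}
This is~\eqref{eq:first}, since $\sum_k|\mathcal P_k|=|\Zc_2|$. For $g=2$ it gives $(1-\mu)/\mu\leq2|\Zc_2|/\Ks$, which~\eqref{eq:coord} meets with equality. Each user shares a relay with $2|\Zc_2|/\Ks=\Ks-\binom{\Hs-\rs}{\rs}-1$ others, and the stated memory follows.

(b) That~\eqref{eq:threshold} implies $\Rs^\star=(1-\mu)/\rs$ is~\cite[Theorem~5]{yan} and~\cite[Theorem~2]{asym}. Conversely, suppose $\Rs_1=\Rs_2=(1-\mu)/\rs$. By~\eqref{eq:rigid2}, $X_{h\to k}$ has the same entropy as $X_h$ and so determines it. Hence, for every demand vector and every $k\in\Uc_h$,
\begin{align}
H(X_h|Z_k,F_{d_k})=0.
\label{eq:whole}
\end{align}
For $h\in\Hc_k$, let $E_{h,k}$ be the message $X_h$ sent when user $k$ requests $F_1$ and all others request $F_2$. By Fano's inequality and~\eqref{eq:rigid1},
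\begin{align*}
H\big((E_{h,k}:h\in\Hc_k)\,\big|\,Z_k,F_{-1}\big)
&\geq H(F_1|Z_k,F_{-1})\\
&\geq1-\mu.
\end{align*}
Each of these $\rs$ messages has entropy at most $(1-\mu)/\rs$, so
\begin{align}
H\big(E_{h,k}\,\big|\,Z_k,F_{-1},(E_{h',k})_{h'\in\Hc_k\setminus\{h\}}\big)
\geq\frac{1-\mu}{\rs}.
\label{eq:fresh}
\end{align}

List the pairs $(h,k)$ with $h\in[\rs]$ and $[h]\subseteq\Hc_k$, in nondecreasing order of $h$. There are $\Ks_1+\cdots+\Ks_\rs=\binom{\Hs}{\rs-1}$ of them. Suppose $(h',k')$ precedes $(h,k)$, so that $h'\in\Hc_k$. If $k'=k$, then $E_{h',k'}$ appears in the conditioning of~\eqref{eq:fresh}. If $k'\neq k$, then $(Z_k,F_2)$ determines $E_{h',k'}$ by~\eqref{eq:whole}.

Given $F_{-1}$, each listed message therefore adds at least $(1-\mu)/\rs$ to the entropy of those before it. The total is at most $H(F_1)=1$. Thus $\binom{\Hs}{\rs-1}(1-\mu)/\rs\leq1$, which is~\eqref{eq:threshold}.
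\end{IEEEproof}

\subsection{Comparison between the Inner and Outer Bounds}

\begin{cor}\label{cor:two}
Let $\rs=2$ and $\Ns\geq\Hs-1$. The least $\Rs_1$ of a minimal-download scheme with standard placement is given by the piecewise linear curve through
\begin{align*}
(\mu,\Rs_1)=\left(\frac{g-1}{2\Hs-g-1},\ \frac{(\Hs-1)(\Hs-g)}{g(2\Hs-g-1)}\right)
\end{align*}
for $g\in[\Hs]$. In particular, $\Gamma^\star(g)=2$ for all $g\in[2:\Hs-1]$.
\end{cor}

\begin{IEEEproof}
The point $g=1$ is routing and $g=\Hs$ is full caching. The other points are due to~\cite{asym}, and also follow from Theorem~\ref{thm:scheme} with $v=g$. Memory sharing preserves minimal download and file-wise placement.

For the converse take $x=1$ and $n=\Hs-1$. The $g$-th point has $\varphi_1=(\Hs-1)/(2\Hs-g-1)$ and $t=g-1$, and it meets~\eqref{eq:curve} with equality. So the bound~\eqref{eq:outer}, which is affine in $(\mu,\Rs_1)$, is tight at both $g=j$ and $g=j+1$.
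\end{IEEEproof}

\begin{cor}\label{cor:large}
Fix $\rs$, let $\Hs\to\infty$ with $\Ns\geq\Ks_1$, and let $g\in[2:\Ks_1]$ depend on $\Hs$.

(a) If $g=o(\Hs)$ or $\Ks_1-g=o(\Hs)$, then $\Gamma^\star(g)\to\rs$.

(b) If $\min\{g,\Ks_1-g\}/\Hs^{x-1}\to\infty$ for some $x\in[\rs-1]$, then $\limsup\Gamma^\star(g)\leq\rs/x$.

(c) $\Gamma_{\text{\cite{coord}}}(g)\leq1+O(1/\Hs)$ uniformly over $g\geq3$.
\end{cor}

\begin{IEEEproof}
(a) Theorem~\ref{thm:outer} gives $\Gamma^\star(g)\leq\rs$, and by Corollary~\ref{cor:two} we may assume $\rs\geq3$. If $g=o(\Hs)$, Theorem~\ref{thm:scheme} applies with $v\leq\rs^2g=o(\Hs)$, and $\binom{\Hs-v}{\rs-1}/\Ks_1\to1$. If $q=\Ks_1-g+1=o(\Hs)$, then~\eqref{eq:asym} is at least
\begin{align*}
\rs\left(\frac{\Ks_1-q}{\binom{\Hs}{\rs-1}}\right)^{q}
=\rs\big(1-O(1/\Hs)\big)^q\to\rs.
\end{align*}

(b) Use~\eqref{eq:outerG} and $\theta_x=O(\Hs^{x-1})$.

(c) We have $|\Zc_g|\leq\Hs\binom{\Ks_1}{g}$. Since $\Ks_2/\Ks_1=(\rs-1)/(\Hs-1)$ and $g-1\geq2$, Bonferroni's inequality gives
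\begin{align*}
|\Zc_{g-1}|&\geq\Hs\binom{\Ks_1}{g-1}-\binom{\Hs}{2}\binom{\Ks_2}{g-1}\\
&\geq\Hs\binom{\Ks_1}{g-1}\left(1-\frac{(\rs-1)^2}{2(\Hs-1)}\right).
\end{align*}
Substituting both bounds in~\eqref{eq:coord} proves the claim.
\end{IEEEproof}

\subsection{Numerical Results}
Table~\ref{tab} lists coordination gains for $\Hs=100$, $\rs=3$ and $\Ns\geq\Ks$. The configurations used are a single block, the Pasch configuration, the Fano plane and the lines of $\mathrm{PG}(3,2)$. At $g=2$ the scheme in~\cite{coord} is optimal and is slightly better than Theorem~\ref{thm:scheme}. At the other listed gains, Theorem~\ref{thm:scheme} needs less than half of its memory.

\begin{table}[h]
\centering
\caption{Coordination gain $\Gamma$ for $\Hs=100$ and $\rs=3$.}
\label{tab}
\begin{tabular}{cccccc}
\toprule
$g$ & $v$ & \cite{zy} & \cite{coord} & Theorem~\ref{thm:scheme} & Upper bound\\
\midrule
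2 & 3  & 1 & 2.940 & 2.880 & 2.940\\
3 & 6  & 1 & 1.020 & 2.704 & 3\\
4 & 7  & 1 & 1.000 & 2.647 & 3\\
8 & 15 & 1 & 1.000 & 2.211 & 3\\
\bottomrule
\end{tabular}
\end{table}

For the network with $\Hs=6$, $\rs=3$ and $\Ns=20$ studied in~\cite{coord}, the load $(1-\mu)/\rs$ was known to be achievable for $\Ms\geq16$. By Theorem~\ref{thm:ends}(b), no scheme achieves it for $\Ms<16$.

Minimal download is a real restriction in the other converses. For $\Hs=4$, $\rs=2$, $\Ns=6$ and $\Ms=1$, inequality~\eqref{eq:first} gives $\Rs_1\geq3/4$. The interference elimination scheme of~\cite{wan17} reaches $2/3$ by letting the users download more.

\section{Conclusions}\label{sec:end}
For minimal download, standard placement and $\Ns\geq\Ks_1$, the coordination gain is at most $\rs$. This value is attained exactly for $\rs=2$. For any fixed $\rs$ it is attained asymptotically when $g$ is within $o(\Hs)$ of either end of its range. Two questions remain open. For $\rs\geq3$ and intermediate $g$, we do not know whether the bounds in Corollary~\ref{cor:large}(b) can be reached. We also do not know whether Theorem~\ref{thm:outer} holds for placements that mix files nonlinearly.

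\begin{thebibliography}{14}
\bibitem{man} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.
\bibitem{wtp} K.~Wan, D.~Tuninetti, and P.~Piantanida, ``On the optimality of uncoded cache placement,'' in \emph{IEEE Inf. Theory Workshop}, 2016.
\bibitem{yma} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' in \emph{IEEE Int. Symp. Inf. Theory}, 2017.
\bibitem{ji} M.~Ji, M.~F. Wong, A.~M. Tulino, J.~Llorca, G.~Caire, M.~Effros, and M.~Langberg, ``On the fundamental limits of caching in combination networks,'' in \emph{IEEE SPAWC}, pp.~695--699, 2015.
\bibitem{wan17} K.~Wan, D.~Tuninetti, M.~Ji, and P.~Piantanida, ``Combination networks with end-user-caches: Novel achievable and converse bounds under uncoded cache placement,'' arXiv:1701.06884.
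\bibitem{tang} L.~Tang and A.~Ramamoorthy, ``Coded caching for networks with the resolvability property,'' arXiv:1605.01424.
\bibitem{yan} Q.~Yan, M.~Wigger, and S.~Yang, ``Placement delivery array design for combination networks with edge caching,'' arXiv:1801.03048.
\bibitem{asym} K.~Wan, M.~Ji, P.~Piantanida, and D.~Tuninetti, ``On the benefits of asymmetric coded cache placement in combination networks with end-user caches,'' arXiv:1802.10474.
\bibitem{zy} A.~A. Zewail and A.~Yener, ``Combination networks with or without secrecy constraints: The impact of caching relays,'' arXiv:1712.04930.
\bibitem{coord} K.~Wan, D.~Tuninetti, M.~Ji, and P.~Piantanida, ``A novel asymmetric coded placement in combination networks with end-user caches,'' arXiv:1802.10481.
\bibitem{pk} N.~Prakash and M.~N. Krishnan, ``The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$,'' in \emph{IEEE Int. Symp. Inf. Theory}, 2015.
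\bibitem{emt} M.~Elyasi, S.~Mohajer, and R.~Tandon, ``Linear exact repair rate region of $(k+1,k,k)$ distributed storage systems: A new approach,'' in \emph{IEEE Int. Symp. Inf. Theory}, 2015.
\bibitem{duursma} I.~M. Duursma, ``Shortened regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, 2019.
\bibitem{tian} C.~Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189.
\end{thebibliography}
\end{document}
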